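# Supply Uncertainty Separates Uniform Price and Discriminatory Auctions in Worst-Case Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare repeated uniform price and discriminatory auctions when the number of units on sale is random. A bidder with known values for $m$ units faces adaptive opponents for $T$ rounds. The supply is revealed after each auction. Its law is known, and its log-probabilities are $1/\sigma$-Lipschitz, with $\sigma\ge(2+\delta)m$ for a fixed $\delta>0$.

We show that the uniform price auction can then be learned from bandit feedback with regret $\tilde O(\sqrt{mT}+mT^{1/3})$. This is optimal up to logarithms, even with full information, when $m\ge2$ and the largest supply probability is of order $1/m$. The discriminatory auction has worst-case regret $\Omega(m\sqrt T)$ even with full information, and $\Omega(T^{2/3})$ with bandit feedback for fixed $m$. For a finely divided good, the regret per unit is therefore $\tilde O(T^{1/3})$ under uniform pricing and $\Omega(\sqrt T)$ under discriminatory pricing, whatever the latter discloses. The constant $2$ is sharp: for large $m$, Laplace supply of scale just below $2m$ forces regret $\Omega(m\sqrt T)$ in the uniform price auction too.

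## 1 Introduction

Electricity and government debt are mostly sold through one of two multi-unit auctions. Both accept the best bids. The discriminatory auction charges each accepted bid its own amount, while the uniform price auction charges a common clearing price. A long-standing argument for the second format is that it is easier to bid in.

Potfer and Perchet (2025) proposed to test this argument by comparing the regret of a learning bidder. With a fixed supply and stochastic opponents, they report equal worst-case rates for the two formats. They find an advantage for uniform pricing on particular families of instances, because its price carries information about the opposing bids. They ask what remains of their comparison against strategic opponents.

In practice the supply is rarely fixed when bids are submitted. Electric load fluctuates, and non-competitive bids absorb an unknown part of a bond issue. We show that sufficiently smooth supply uncertainty separates the formats in the worst case, against arbitrary opponents. The main cause is that a random supply makes the uniform price payoff *curved* as a function of the submitted demand curve. No disclosure policy can close the resulting gap.

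### 1.1 Related Work

The following bounds concern a fixed supply, and we write $m$ for the bidder's demand.

For uniform pricing, Brânzei et al. (2023) prove an $\Omega(m\sqrt T)$ lower bound with full information. Potfer and Perchet (2025) match it against stochastic opponents. Against adversarial opponents, Potfer et al. (2024) obtain $\tilde O(m^{4/3}T^{2/3})$ with bandit feedback and $\tilde O(m^{5/2}\sqrt T)$ when all winning bids are published.

For discriminatory pricing, Galgana and Golrezaei (2023) obtain $\tilde O(m\sqrt T)$ with full information and $\tilde O(mT^{2/3})$ with bandit feedback. Recent work treats budgets (Golrezaei and Sahoo, 2026) and reserve markets (Potfer et al., 2026). To our knowledge, no worst-case bound below $m\sqrt T$ was known for either format.

Quantity uncertainty is the basis of supply function equilibrium (Klemperer and Meyer, 1989). Anderson and Philpott (2002) write the expected payoff as an integral along the bid curve, and our Lemma 1 is of this kind. Slowly varying shock densities are used in equilibrium analysis, for instance by Anderson and Holmberg (2018). Feldman et al. (2016) use supply uncertainty to prove efficiency in large markets.

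The closest learning result is on online isotonic regression. Kotłowski et al. (2016) obtain regret $O(T^{1/3}\log^{2/3}T)$ for the square loss with full information, by averaging over monotone step functions. We borrow that plan, and the underlying idea of averaging experts under a curved loss (Kivinen and Warmuth, 1999). We also use likelihood-ratio estimates (Glynn, 1990) and a sum of two regularizers (as in Bubeck et al., 2018).

### 1.2 Contribution

Our main result is Theorem 2. For every known supply law that is smooth at scale $\sigma\ge(2+\delta)m$, it gives regret $\tilde O(\sqrt{mT}+mT^{1/3})$ in the uniform price auction. The bidder observes only its allocation, the price and the realized supply. The table compares this with our lower bounds, all of which use i.i.d. opponents.

| | Full information | Bandit feedback |
|---|---|---|
| Uniform | $\tilde\Theta(\sqrt{mT}+mT^{1/3})$ | $\tilde\Theta(\sqrt{mT}+mT^{1/3})$ |
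| Discriminatory | $\Omega(m\sqrt T)$ | $\Omega(m\sqrt T+m^{-1/3}T^{2/3})$ |

*Table 1. Worst-case regret over valuations and opponents when $\sigma\ge(2+\delta)m$. The lower bound in the first row also assumes $m\ge2$ and a largest supply probability of order $1/m$.*

For fixed $m$, the bandit exponents are $1/2$ against at least $2/3$. For $m\ge T^{1/3}$, the exponents per unit are $1/3$ against at least $1/2$. Theorem 3 shows that the threshold $\sigma=2m$ cannot be lowered.

### 1.3 Technical novelty and Challenges

The payoff is not concave in the bids. We show that it becomes concave when demand curves are averaged along an exponentially stretched quantity axis. Moreover, the gain from averaging is large enough to pay for the variance of our estimates.

The difficult estimate is that of the bidder's price impact. The natural estimator stays noisy in rounds where the payoff has almost no curvature. We localize it using the rounds in which the bidder's own bid sets the price. Wherever the learner is uncertain, the averaged curve has enough bids nearby for this purpose, so no forced exploration is needed.

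## 2 Models

**Repeated auction.** The bidder knows its marginal values $1\ge v_1\ge\dots\ge v_m\ge0$. Let $\mathcal B$ be the set of non-increasing vectors in $[0,1]^m$. Round $t\in[T]$ proceeds as follows.

1. The bidder submits $b^t\in\mathcal B$.
2. Simultaneously, the opponents submit a non-increasing sequence $\beta^t=(\beta^t_j)_{j\ge1}$ in $[0,1]$. It may depend on everything that happened in earlier rounds. Finite lists are padded with zeros.
3. The supply $K^t\in\{0,1,2,\dots\}$ is drawn independently from a known law $\nu$.
4. The auction clears and the bidder receives feedback.

**Allocation.** Bids are ranked in decreasing order. Ties favor the bidder, and then the smaller index. The first $K$ bids are accepted, and $x$ denotes the number of these that belong to the bidder. Define the demand curves
$$q_b(y)=\#\{k:b_k\ge y\},\qquad N(y)=\#\{j:\beta_j>y\}.$$
The bid $b_k$ has rank $N(b_k)+k$, and $\beta_j$ has rank $j+q_b(\beta_j)$.

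**Pricing.** In the uniform price auction, the price $p$ is the bid of rank $K+1$, and the utility is $\sum_{k\le x}(v_k-p)$. In the discriminatory auction the utility is $\sum_{k\le x}(v_k-b_k)$. We write $U(b,\beta)$ for the utility averaged over $K\sim\nu$.

**Regret.**
$$R_T=\sup_{b\in\mathcal B}\mathbb E\sum_{t=1}^T\big[U(b,\beta^t)-U(b^t,\beta^t)\big].$$

**Feedback.** With *full information* the bidder observes $(\beta^t,K^t)$. With *bandit feedback* it observes $(x^t,K^t)$ and, in the uniform price auction, $p^t$.

**Supply.** The law $\nu$ is *$\sigma$-smooth* if it is positive and
$$|\ln\nu(n+1)-\ln\nu(n)|\le1/\sigma\qquad\text{for all }n\ge0.$$
Examples are the geometric law, and discrete Laplace and logistic laws with any center, at scale at least $\sigma$. We set $\bar\nu(n)=\sum_{i\ge n}\nu(i)$ and $\nu(\infty)=0$.

The letters $c,C$ denote positive constants that depend only on the parameter $\delta$ or $\rho$ of the statement concerned. Throughout, $\delta\in(0,1]$.

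## 3 Learning with full-information feedback

### 3.1 Curvature of the uniform price auction

Fix $\beta$, and define
$$a_{jk}=(v_k-\beta_j)_+\frac{\nu(j+k-1)}{\nu(j)},\qquad d_k(y)=(k-1)\,\nu(N(y)+k-1).$$
The first measures the surplus gained when the $k$th bid overtakes $\beta_j$. The second is the cost, on the other $k-1$ units, of raising that bid through the price $y$. Let
$$G(b)=\sum_{j:\beta_j>0}\nu(j)\sum_{k\le q_b(\beta_j)}a_{jk}-\int_0^1\sum_{k\le q_b(y)}d_k(y)\,dy. \tag{1}$$

**Lemma 1.** *In the uniform price auction, $U(b,\beta)-U(0,\beta)\le G(b)$, with equality if $b\le v$ coordinatewise.*

We stretch the quantity axis by setting
$$\lambda_k=e^{(k-1)/(2m)}\in[1,2],\qquad s_0=0,\qquad s_k=\lambda_1+\dots+\lambda_k\le2m.$$
Let $f_j$ and $h_y$ be the piecewise linear functions on $[0,s_m]$ with breakpoints $s_k$ and values
$$f_j(s_k)=\sum_{i\le k}a_{ji},\qquad h_y(s_k)=\sum_{i\le k}d_i(y).$$

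Let $w$ be a finitely supported distribution over bids $b'\le v$. For $b'\sim w$, put
$$Z(y)=s_{q_{b'}(y)},\qquad Q(y)=\mathbb E_wZ(y),\qquad V(y)=\operatorname{Var}_wZ(y).$$
The *averaged bid* of $w$ is obtained by drawing $\xi$ uniformly in $(0,1)$ and setting
$$b_k=\max\{y\in[0,1]:Q(y)\ge s_{k-1}+\xi\lambda_k\}. \tag{2}$$
Its gains over a random draw from $w$ are measured by
$$\Delta_j=f_j(Q(\beta_j))-\mathbb E_wf_j(Z(\beta_j)),\qquad \Delta(y)=\mathbb E_wh_y(Z(y))-h_y(Q(y)),$$
$$\Delta=\sum_{j:\beta_j>0}\nu(j)\Delta_j+\int_0^1\Delta(y)\,dy.$$
Finally, let $k_j$ be the least $k\ge1$ with $s_k\ge Q(\beta_j)$.

**Lemma 2.** *Let $\nu$ be $\sigma$-smooth with $\sigma\ge(2+\delta)m$. The averaged bid satisfies $b\le v$, $|s_{q_b(y)}-Q(y)|\le2$, and*
$$\mathbb E_\xi G(b)=\mathbb E_wG+\Delta.$$
*All $\Delta_j$ and $\Delta(y)$ are nonnegative, and:*

1. $\operatorname{Var}_wf_j(Z(\beta_j))\le C(m\Delta_j+1)$;
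2. *if $V(\beta_j)\ge16$, then $(v_{k_j}-\beta_j)_+V(\beta_j)\le Cm\Delta_j$;*
3. *if $V(y)\ge16$, then $\nu(N(y))V(y)\le C\Delta(y)$.*

*Proof sketch.* From one unit to the next, $\ln a_{jk}$ grows by at most $1/\sigma$, while $\ln d_k$ grows by at least $1/m-1/\sigma$. When $\sigma>2m$, the growth rate $1/(2m)$ of $\ln\lambda_k$ lies strictly between the two. This makes $f_j$ concave and $h_y$ convex, with a margin. Appendix A proves both lemmas. ∎

### 3.2 Lower bounds

**Theorem 1.** *Let $\nu$ be $\sigma$-smooth with $\sigma\ge2m$, and let $v=(1,\dots,1)$. For every full-information algorithm there are i.i.d. opposing bids such that:*

1. *in the discriminatory auction, $R_T\ge cm\sqrt T$;*
2. *in the uniform price auction, $R_T\ge c(\sqrt{mT}+mT^{1/3})$, provided $m\ge2$ and $\max_n\nu(n)\ge\rho/m$.*

The proof is in Appendix C. We show next that the second rate is attainable even with bandit feedback.

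## 4 Learning with bandit feedback

### 4.1 Discriminatory auction

The obstruction of Kleinberg and Leighton (2003), which Potfer and Perchet (2025) use for a single bid, survives both random supply and additional bids.

**Lemma 3.** *Let $\nu$ be $\sigma$-smooth with $\sigma\ge2m$, and let $v=(1,0,\dots,0)$. Every bandit algorithm for the discriminatory auction has $R_T\ge cm^{-1/3}T^{2/3}$ against some i.i.d. opposing bids.*

### 4.2 Uniform price auction

**Experts.** Put $L=\ln(T+1)$ and $\ell=\lceil m(L/T)^{1/3}\rceil\le m$. Split $[m]$ into the maximal intervals on which both $\lceil k/\ell\rceil$ and $\lfloor mv_k/\ell\rfloor$ are constant. There are $J\le3m/\ell$ such blocks. Each has at most $\ell$ units, whose values differ by at most $\ell/m$.

An *expert* chooses $y_1\ge\dots\ge y_J$ in $\{0,1/T,\dots,1\}$ and bids $\min(y_i,v_k)$ on each unit $k$ of block $i$. Let $\mathcal E$ be the set of these bids. For a distribution $w$ on $\mathcal E$, let $w_y$ be the law of $q_{b'}(y)$ under $b'\sim w$. It has at most $J+1$ atoms.

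**Estimates.** Suppose the bidder plays the averaged bid of $w$, with demand curve $q$, and observes $(x,p,K)$. Let $o=\mathbf 1\{x<q(p)\}$. This equals one exactly when the first rejected bid is the bidder's own. Thus $x+o$ is the allocation that supply $K+1$ would have produced.

For $b'\in\mathcal E$, define
$$\hat f(b')=\mathbf 1\{o=0,\ p>0\}\sum_{k\le q_{b'}(p)}(v_k-p)_+\frac{\nu(K+k-x)}{\nu(K)}. \tag{3}$$
Call a price $y$ *uncertain* if $V(y)\ge32m\ell$. For $i\ge q(y)$, set
$$\varphi_y(i)=\begin{cases}\big(1-(i-q(y))/\ell\big)_+&\text{if $y$ is uncertain},\\1&\text{otherwise.}\end{cases}$$
For $y\le p$ put $\hat d_k(y)=0$. For $y>p$ we have $K\ge x\ge q(y)$, and we put
$$\hat d_k(y)=(k-1)\,\frac{\varphi_y(x)\,\nu(K+k-1-q(y))-\varphi_y(x+o)\,\nu(K+k-q(y))}{\nu(K)}. \tag{4}$$
The estimate of $G$ is
$$\hat G(b')=\hat f(b')-\int_0^1\hat h_y(b')\,dy,\qquad \hat h_y(b')=\sum_{k\le q_{b'}(y)}\hat d_k(y).$$

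> **Algorithm 1.** Set $\eta=c_0\sqrt{mL/(\ell^3T)}$ and $\eta'=\eta\ell/m$, where $c_0>0$ is a small constant depending only on $\delta$. For $t=1,\dots,T$:
>
> 1. With $H$ the Shannon entropy, choose the distribution $w^t$ on $\mathcal E$ that maximizes
> $$\sum_{r<t}\mathbb E_w\hat G^r+\frac1\eta H(w)+\frac1{\eta'}\int_0^1H(w_y)\,dy.$$
> 2. Play the averaged bid (2) of $w^t$.
> 3. Observe $(x^t,p^t,K^t)$ and form $\hat G^t$.

**Theorem 2.** *Let $\nu$ be $\sigma$-smooth with $\sigma\ge(2+\delta)m$. In the uniform price auction with bandit feedback, for all values and all adaptive opponents, Algorithm 1 satisfies*
$$R_T\le C\Big(\sqrt{mT\ln(T+1)}+mT^{1/3}\ln^{2/3}(T+1)\Big).$$

*Proof sketch.* The first entropy controls the surplus estimate (3), which is concentrated at one price. The second controls the price-impact estimate (4), which can be larger but is spread over prices. Together they incur a variance cost of $C\eta(m\Delta+\ell^2)$ per round. Since $\eta\le c_0/m$, the averaging gain $\Delta$ cancels the first term. Appendix B has the full proof. ∎

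**Remark.** For geometric supply, the ratios in (3) and (4) do not depend on $K$. Allocation and price alone then suffice.

## 5 Beyond smooth supply

The constant $2$ in Theorem 2 marks a real change in the difficulty of learning.

**Theorem 3.** *Let $m\ge20/\delta$, $m\le\sigma\le(2-\delta)m$, and $\nu(n)\propto e^{-|n-K_0|/\sigma}$ for an integer $K_0\ge2m$. In the uniform price auction with $v=(1,\dots,1)$, every full-information algorithm has $R_T\ge cm\sqrt T$ against some i.i.d. opposing bids.*

*Proof idea.* The opponents place the bidder's surplus on the rising side of $\nu$ and its price impact on the falling side. A constant fraction of the units must then be bid all high or all low. Appendix C has the details. ∎

**Remark.** Theorem 2 tolerates lighter tails. Suppose the true law is within total variation $T^{-2}$ of a law $\nu$ that satisfies its hypothesis, and run the algorithm with $\nu$. The two supply sequences can be coupled to agree except with probability $1/T$, so the bound grows by at most $4m$.

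This covers a discrete Gaussian centered at a nonnegative integer, with scale $\tau\ge Cm\sqrt{\ln(T+1)}$. To obtain $\nu$, continue its log-density linearly once the slope reaches $1/(3m)$ in absolute value. This changes a mass of $O(e^{-\tau^2/(18m^2)})$.

## 6 Conclusion

When the supply law is smooth at more than twice the bidder's size, uniform pricing is easier to learn than discriminatory pricing in the worst case. For a finely divided good, seeing the price and the volume of a uniform price auction gives a better regret exponent than seeing every bid of a discriminatory one.

We have not treated an unknown supply law, or a general supply that is never disclosed. The optimal dependence on $\sigma$ when $\sigma\gg m$ and the boundary case $\sigma=2m$ remain open. We make no claim about running time.

# Appendix

## A General simplifications

For $\sigma\ge2m$, smoothness gives
$$\nu(n')\le2\nu(n)\quad\text{whenever }|n-n'|\le m, \tag{S1}$$
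$$|\nu(n+1)-\nu(n)|\le(e^{1/\sigma}-1)\nu(n)\le\tfrac{2}{3m}\nu(n). \tag{S2}$$
Summing the inequalities $\nu(n+i)\ge e^{-i/\sigma}\nu(n)$ gives $\bar\nu(n)\ge\sigma\nu(n)$ and $\bar\nu(n+1)\ge e^{-1/\sigma}\bar\nu(n)$. In particular,
$$\nu(n)\le\tfrac1{2m},\qquad\bar\nu(m)\ge\tfrac12. \tag{S3}$$

### Proof of Lemma 1

Fix $K$. Let $c_k=\beta_{K-k+1}$ for $k\le K$, and $c_k=\infty$ otherwise. Then $c_k\le y$ if and only if $N(y)+k\le K$. So unit $k$ is won exactly when $c_k\le b_k$. If $x\ge1$, the price is $\max(c_x,b_{x+1})$, where $b_{m+1}=0$.

We claim that the utility equals
$$\sum_{k=1}^m\Big[(v_k-c_k)\mathbf 1\{c_k\le b_k\}-(k-1)\int_0^{b_k}\mathbf 1\{c_{k-1}\le y<c_k\}\,dy\Big].$$
Indeed, the terms $k\le x$ charge $\sum_{k\le x}[kc_k-(k-1)c_{k-1}]=xc_x$. The term $k=x+1$ charges $x(b_{x+1}-c_x)_+$. The later terms vanish, because $b_k\le b_{x+1}<c_{x+1}\le c_{k-1}$.

Now $c_k$ is the $j$th opposing bid exactly when $K=j+k-1$. Also, $c_{k-1}\le y<c_k$ exactly when $K=N(y)+k-1$. Averaging over $K$ and subtracting the value at $b=0$ gives (1), with $v_k-\beta_j$ in place of its positive part. If $b\le v$, the two agree on every term that appears. ∎

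### Proof of Lemma 2

**The averaged bid.** The function $Q$ is non-increasing and left-continuous, and $Q(0)=s_m$. So (2) defines an element of $\mathcal B$. For $y>v_k$ we have $Q(y)\le s_{k-1}$, which gives $b_k\le v_k$.

If $Q(y)\in[s_{k-1},s_k]$, then $s_{q_b(y)}$ takes values in $\{s_{k-1},s_k\}$ and has mean $Q(y)$. Both $f_j$ and $h_y$ are linear on this interval. Equation (1) then gives $\mathbb E_\xi G(b)=\mathbb E_wG+\Delta$.

**A quantitative Jensen inequality.** Let $g$ be piecewise linear with breakpoints $s_i$ and non-increasing slopes $\gamma_1,\dots,\gamma_m$. Let $Z\in[0,s_m]$ have mean $Q\in[s_{k-1},s_k]$ and variance $V$. Suppose $|\gamma_i-\gamma_k|\ge\alpha|i-k|$ for all $i$.

A point at distance $u$ from $Q$ lies in a piece $i$ with $|i-k|\ge u/2-1$. Hence the tangent gap $r(z)=g(Q)+\gamma_k(z-Q)-g(z)$ satisfies
$$r(z)\ge\frac\alpha4(|z-Q|-2)_+^2\ge\frac\alpha8\big((z-Q)^2-8\big).$$
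Taking expectations and using $r\ge0$,
$$g(Q)-\mathbb Eg(Z)=\mathbb Er(Z)\ge\frac\alpha8(V-8)_+. \tag{5}$$

**The surplus.** Put $\kappa=\delta/(6m)$, so that $\kappa\le\frac1{2m}-\frac1\sigma$. The slopes $\gamma_i=a_{ji}/\lambda_i$ of $f_j$ lie in $[0,2]$ and satisfy $\gamma_{i+1}\le e^{-\kappa}\gamma_i$. Since $\kappa m\le1$, inequality (5) applies with $k=k_j$ and $\alpha=\kappa\gamma_k/2$:
$$\gamma_k\,(V(\beta_j)-8)_+\le16\Delta_j/\kappa. \tag{6}$$
By (S1), $\gamma_k\ge(v_k-\beta_j)_+/4$. This proves item 2.

For item 1, use $|f_j(Z)-f_j(Q)|\le\gamma_k|Z-Q|+r(Z)$ and $0\le r\le4m$. They give
$$\operatorname{Var}_wf_j(Z(\beta_j))\le2\gamma_k^2V(\beta_j)+8m\Delta_j.$$
Since $\gamma_k^2V\le2\gamma_k(V-8)_++32$, item 1 follows from (6).

**The price impact.** If $N(y)=\infty$, then $h_y=0$. Otherwise the slopes $\gamma_i=d_i(y)/\lambda_i$ of $h_y$ satisfy
$$\gamma_{i+1}-\gamma_i\ge\frac{\nu(N(y)+i-1)}{\lambda_i}\Big(i\,e^{-(1/m-\kappa)}-(i-1)\Big)\ge\frac{\nu(N(y))}4\,m\kappa.$$
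The last step uses $e^{-u}\ge1-u$ and $i\le m$. Applying (5) to $-h_y$ with $\alpha=\delta\nu(N(y))/24$ proves $\Delta(y)\ge0$ and item 3. ∎

## B Regret upper bounds

### B.1 Approximation by experts

**Lemma 4.** *For every $b\in\mathcal B$ there is a distribution $\tilde w$ on $\mathcal E$ such that, for every $\beta$,*
$$\mathbb E_{\tilde w}G\ge G(b)-\frac mT-\frac{8\ell^2}m\mathbf 1\{\ell>1\}.$$

*Proof.* Write $G(b)=\sum_k\Gamma_k((0,b_k])$, where $\Gamma_k$ is the signed measure with atoms $\nu(j)a_{jk}$ at the points $\beta_j$ and density $-d_k(y)$. We modify $b$ in three steps.

First, round all bids up to the grid. Since $d_k\le1/2$, this loses at most $m/T$.

Second, in each block $I$, replace all bids by one of them chosen uniformly at random. The vector remains non-increasing, and nothing changes if $\ell=1$. Let $\bar\Gamma$ be the average of $\Gamma_k$ over $I$, and let $b^-=\min_{k\in I}b_k$. Because $\sum_{k\in I}(\Gamma_k-\bar\Gamma)=0$, the expected loss on $I$ is
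$$\sum_{k\in I}(\Gamma_k-\bar\Gamma)((0,b_k])=\sum_{k\in I}(\Gamma_k-\bar\Gamma)((b^-,b_k]).$$
For $k,i\in I$, (S1)–(S3) give $|a_{jk}-a_{ji}|\le4\ell/m$ and $|d_k-d_i|\le\ell/m$. Hence $|\Gamma_k-\bar\Gamma|\le(4\ell/m)\mu$, where $\mu$ is Lebesgue measure plus atoms $\nu(j)$ at the points $\beta_j$. The total mass of $\mu$ is at most $2$. The intervals $(b^-,\max_Ib_k]$ of different blocks are disjoint, so the total loss is at most $8\ell^2/m$.

Third, replace $b_k$ by $\min(b_k,v_k)$. This does not decrease $G$, since $\Gamma_k\le0$ above $v_k$. ∎

### B.2 Bias and variance

**Lemma 5.** *Fix $w$, $\beta$ and $\xi$, and take expectations over $K$. Then $\mathbb E\hat G=G$ on $\mathcal E$, and*
$$\mathbb E\operatorname{Var}_w\hat f\le C(m\Delta+1),\qquad\mathbb E\int_0^1\operatorname{Var}_w\hat h_y\,dy\le C\Big(\frac{m^2}\ell\Delta+m\ell\Big).$$
*The ranges of $\hat f$ and $\hat h_y$ over $\mathcal E$ have lengths at most $2m$ and $4m^2/\ell$.*

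*Proof.* Let $q$ be the demand curve played. Write $x_K$ and $o_K$ for the values of $x$ and $o$ at supply $K$, so that $x_{K+1}=x_K+o_K$.

**Step 1: the surplus.** The bid $\beta_j$ is the first rejected one exactly when $K=K_j:=j-1+q(\beta_j)$. In that case $x=q(\beta_j)$ and, if $\beta_j>0$,
$$\hat f=\frac{\nu(j)}{\nu(K_j)}f_j(Z(\beta_j)).$$
In all other cases $\hat f=0$. So $\mathbb E\hat f$ is the first term of (1). By (S1) we have $\nu(j)\le2\nu(K_j)$, and item 1 of Lemma 2 gives the variance bound. Also by (S1), each summand of (3) lies in $[0,2]$.

**Step 2: the mean of the price impact.** Discard the countably many $y$ that equal an opposing bid, and put $D=N(y)+q(y)$. Then $p<y$ if and only if $K\ge D$. If $D=\infty$, both $\hat d_k(y)$ and $d_k(y)$ vanish. Otherwise $x_D=q(y)$, and the sum
$$\sum_{K\ge D}\Big[\varphi_y(x_K)\nu(K+k-1-q(y))-\varphi_y(x_{K+1})\nu(K+k-q(y))\Big]$$
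telescopes to $\nu(N(y)+k-1)$. Therefore $\mathbb E\hat d_k(y)=d_k(y)$.

**Step 3: its second moment.** Let $\Lambda_y=\max_k|\hat d_k(y)|$. As a function of $Z(y)$, the quantity $\hat h_y$ is $\Lambda_y$-Lipschitz, so
$$\operatorname{Var}_w\hat h_y\le\Lambda_y^2V(y).$$
With $n=K+k-1-q(y)$, which is within $m$ of $K$, the numerator in (4) equals
$$\varphi_y(x+o)\,[\nu(n)-\nu(n+1)]+[\varphi_y(x)-\varphi_y(x+o)]\,\nu(n).$$
If $y$ is not uncertain, (S1) and (S2) give $\Lambda_y\le2$. These prices contribute at most $128m\ell$ to the integral.

If $y$ is uncertain, then
$$\Lambda_y\le\Big(2+\frac{2m}\ell o_K\Big)\mathbf 1\{K\in W_y\},\qquad W_y=\{K\ge D:x_K<q(y)+\ell\}.$$
In both cases $\Lambda_y\le4m/\ell$, which gives the range bound.

Suppose $y$ is uncertain and $D<\infty$. The set $W_y$ is an interval of integers starting at $D$, and at most $\ell$ of its elements have $o_K=1$. Let $P_y$ be the $\nu$-mass of its other elements, with $P_y=0$ if $D=\infty$. Let $\nu^*=\max_{W_y}\nu$. Summing (S2) along $W_y$ gives
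$$\nu^*\le\nu(D)+\frac2{3m}(P_y+\ell\nu^*).$$
Since $\ell\le m$ and $\nu(D)\le2\nu(N(y))$, we get $\nu^*\le6\nu(N(y))+2P_y/m$. Hence
$$\mathbb E\Lambda_y^2\le4P_y+\frac{16m^2}{\ell^2}\,\ell\nu^*\le C\frac{m^2}\ell\Big(\nu(N(y))+\frac{P_y}m\Big). \tag{7}$$

**Step 4: charging the variance to the curvature.** Item 3 of Lemma 2 bounds the integral of $\nu(N(y))V(y)$ over uncertain prices by $C\Delta$. By (7), it remains to prove
$$\int_{\text{uncertain}}P_yV(y)\,dy\le Cm\Delta. \tag{8}$$

We have $P_y=\sum_j\nu(K_j)\mathbf 1\{K_j\in W_y\}$. Suppose that $y$ is uncertain and $K_j\in W_y$. Then $\beta_j<y$ and $q(\beta_j)\le q(y)+\ell-1$. By Lemma 2,
$$0\le Q(\beta_j)-Q(y)\le2(\ell-1)+4\le4\ell.$$
This has two consequences.

First, $0\le Z(y)\le Z(\beta_j)\le2m$ for every expert. Therefore
$$V(\beta_j)\ge V(y)-\big(Q(\beta_j)^2-Q(y)^2\big)\ge V(y)-16m\ell\ge V(y)/2\ge16.$$
In particular $\beta_j>0$, because $V(0)=0$.

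Second, $y\le v_{k_j}$. Otherwise every expert would have
$$Z(y)\le s_{k_j-1}\le Q(\beta_j)\le Q(y)+4\ell.$$
This would give $V(y)\le4\ell Q(y)\le8m\ell$, contradicting the uncertainty of $y$.

For a fixed $j$, the prices concerned therefore lie in $(\beta_j,v_{k_j}]$ and satisfy $V(y)\le2V(\beta_j)$. If there are any, item 2 of Lemma 2 gives
$$\int_{\text{uncertain}}\mathbf 1\{K_j\in W_y\}V(y)\,dy\le2(v_{k_j}-\beta_j)_+V(\beta_j)\le Cm\Delta_j.$$
Multiplying by $\nu(K_j)\le2\nu(j)$ and summing over $j$ proves (8). ∎

### B.3 Proof of Theorem 2

Since $\ell^3\ge m^3L/T$, we have $\eta\le c_0/m$. Take $c_0\le1/4$.

Let $\Omega_t$ be the maximum value in step 1 of the algorithm. The term $H(w)$ forces $w^t$ to have full support. By first-order optimality, the objective at any $w$ equals
$$\Omega_t-\frac1\eta\mathrm{KL}(w\|w^t)-\frac1{\eta'}\int_0^1\mathrm{KL}(w_y\|w^t_y)\,dy.$$
Add $\mathbb E_w\hat G^t$, and apply $\mathbb E_PX-\mathrm{KL}(P\|P')\le\ln\mathbb E_{P'}e^X$ to $w$ and to each $w_y$ separately. This is possible because $\hat h^t_y(b')$ depends only on $q_{b'}(y)$. We obtain
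$$\Omega_{t+1}-\Omega_t\le\frac1\eta\ln\mathbb E_{w^t}e^{\eta\hat f^t}+\frac1{\eta'}\int_0^1\ln\mathbb E_{w^t}e^{-\eta'\hat h^t_y}\,dy.$$
By Lemma 5, both exponents have ranges of length at most one. For such a variable, $\ln\mathbb Ee^X\le\mathbb EX+\operatorname{Var}X$. Hence
$$\Omega_{t+1}-\Omega_t\le\mathbb E_{w^t}\hat G^t+\eta\operatorname{Var}_{w^t}\hat f^t+\eta'\int_0^1\operatorname{Var}_{w^t}\hat h^t_y\,dy.$$

Condition on the past, on $\beta^t$ and on $\xi^t$. By Lemma 5 and $\eta'=\eta\ell/m$, the right side has expectation at most
$$\mathbb E_{w^t}G^t+C\eta(m\Delta^t+\ell^2).$$
Choose $c_0$ so that $C\eta m\le1$. By Lemma 2,
$$\mathbb E[\Omega_{t+1}-\Omega_t]\le\mathbb E\,G^t(b^t)+C\eta\ell^2.$$

Fix a comparator $b$ and take $\tilde w$ from Lemma 4. Entropies are nonnegative, so $\Omega_{T+1}\ge\sum_t\mathbb E_{\tilde w}\hat G^t$. Since $J\le3m/\ell\le3(T/L)^{1/3}$,
$$\Omega_1\le\frac{JL}\eta+\frac{\ln(J+1)}{\eta'}\le\frac{CmL}{\eta\ell}.$$
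Summing over rounds and using Lemmas 1, 4 and 5,
$$R_T\le\frac{CmL}{\eta\ell}+C\eta\ell^2T+m+\frac{8\ell^2T}m\mathbf 1\{\ell>1\}.$$
The first two terms are at most $C\sqrt{m\ell TL}$, and $\ell\le1+m(L/T)^{1/3}$. If $\ell>1$, then $\ell\le2m(L/T)^{1/3}$, so the last term is at most $32mT^{1/3}L^{2/3}$. The theorem follows. ∎

## C Regret lower bounds

The testing arguments are the standard ones of Le Cam and Assouad. A *wall at $Y$* is an infinite list of opposing bids equal to $Y$.

**Lemma 6.** *Let $U_\pi=\pi U(\cdot,\beta^{(1)})+(1-\pi)U(\cdot,\beta^{(0)})$. Suppose two bids both maximize $U_\pi$ at some $\pi\in[\epsilon,1-\epsilon]$, and their derivatives in $\pi$ differ by $S$. Then every full-information algorithm has regret at least $c_\epsilon S\sqrt T$ against some i.i.d. mixture of the two profiles.*

*Proof.* For any bid, the one-round regrets under $\pi+\zeta$ and $\pi-\zeta$ sum to at least $S\zeta$. Take $\zeta=c/\sqrt T$, with $c$ small in terms of $\epsilon$. By Pinsker's inequality, the two laws of each played bid are within total variation $1/2$. The two cumulative regrets therefore sum to at least $TS\zeta/2$. ∎

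### C.1 The discriminatory auction

Against a wall at $Y$ with distribution function $F$, the expected utility is
$$\sum_k\bar\nu(k)(v_k-b_k)F(b_k).$$
By (S3), every $\bar\nu(k)$ here is at least $1/2$.

**Proof of Theorem 1, item 1.** Let $Y=0$ with probability $\pi$, and $Y=1/2$ otherwise. At $\pi=1/2$, the constant bids $0$ and $1/2$ are both optimal. Their derivatives in $\pi$ differ by $\sum_k\bar\nu(k)\ge m/2$. Apply Lemma 6. ∎

**Proof of Lemma 3.** Let $F_0(y)=1/(3(1-y))$ on $[0,2/3]$. Split $[1/4,1/2)$ into $n$ half-open intervals $I_i$ of length $h=1/(4n)$. Obtain $F_i$ from $F_0$ by halving the density on $I_i$ and moving the removed mass to its left endpoint. Under $F_i$, every round with $b_1\notin I_i$ has regret at least $h/12$.

Let $R$ be the largest regret of the algorithm over $F_0,\dots,F_n$. Call a round *probing* if $m\ge2$ and $b_2\ge1/8$. Such a round has regret at least $1/48$ under $F_0$. The expected number of probing rounds under $F_0$ is thus at most $48R$.

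The feedback is a function of $K$ and of the cell containing $Y$ in the partition cut out by the bids. Its one-round KL divergence, from $F_0$ to $F_i$, is bounded as follows.

- It is zero if no bid lies in $I_i$.
- It is always at most $\mathrm{KL}(F_0\|F_i)\le Ch$.
- In a non-probing round it is at most $Ch^2$. Indeed, only the two cells adjacent to $b_1$ change, by $O(h)$, and their masses are bounded below.

A non-probing round meets at most one interval, and a probing round meets at most $m$. By the chain rule, the divergences between whole histories sum over $i$ to at most $C(h^2T+mhR)$.

Let $T_i$ count the rounds with $b_1\in I_i$. The inequalities of Pinsker and Jensen give
$$\frac1n\sum_i\mathbb E_iT_i\le\frac Tn+CT\sqrt{h^3T+mh^2R}.$$
Take $n=\lceil C_1(mT)^{1/3}\rceil$ with $C_1$ large. If $R\le hT$, the right side is at most $T/2$, and so $R\ge hT/24$. In either case $R\ge cm^{-1/3}T^{2/3}$. ∎

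### C.2 The uniform price auction: Theorem 1, item 2

**The payoff.** Let $n_0$ be a mode of $\nu$. The opponents submit $n_0$ bids at $1$, followed by a wall at $Y\in[0,1/2]$ with distribution function $F$. Put
$$\omega_k=\bar\nu(n_0+k),\qquad\chi_k=\frac{\nu(n_0+k-1)}{\omega_k},\qquad\tau_k=(k-1)\chi_k.$$
By Lemma 1, up to a term independent of $b$, the expected utility is
$$\sum_k\omega_k\Big[\int_{(0,b_k]}(1-y)\,dF(y)-\tau_k\int_0^{b_k}F(y)\,dy\Big]. \tag{9}$$
Smoothness and $\nu(n_0)\ge\rho/m$ give
$$\omega_k\ge\rho,\qquad\frac\rho{2m}\le\chi_k\le\frac2{3m},\qquad e^{-1/\sigma}\le\frac{\chi_{k+1}}{\chi_k}\le e^{2/\sigma}.$$
Consequently $\tau_1=0$, $\tau_m\le1$, and
$$\frac\rho{4m}\le\tau_{k+1}-\tau_k\le\frac2m. \tag{10}$$

**The instances.** Let $M=\min(\lfloor m/2\rfloor,\lfloor T^{1/3}\rfloor)$. For $i\in[M]$, put $k(i)=m-(i-1)\lfloor m/(2M)\rfloor\ge m/2+1$. Let $\zeta=c_1\sqrt{M/T}\le c_1/M$, with $c_1\le\rho/32$. For $\varepsilon\in\{-1,1\}^M$, define
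$$\theta_i=\tau_{k(i)}+\varepsilon_i\zeta.$$
By (10), the $\theta_i$ are non-increasing and lie in $[\rho/16,2]$.

Let $F$ be supported on the points $y_i=i/(2M)$, $0\le i\le M$, with
$$F(y_M)=1,\qquad F(y_i)=F(y_{i-1})\Big(1+\frac{\theta_i}{2M(1-y_i)}\Big).$$
Each factor is at most $1+2/M$, so $F(0)\ge e^{-2}$. Expression (9) is at most
$$\sum_{i=1}^M\frac{F(y_{i-1})}{2M}\sum_k\omega_k(\theta_i-\tau_k)\mathbf 1\{b_k\ge y_i\},$$
with equality for bids on the support. All terms are maximized together by choosing $b_k\ge y_i$ exactly when $\tau_k\le\theta_i$. This is a feasible bid, because $\tau$ increases and $\theta$ is non-increasing.

**The regret.** For each $i$, (10) shows that at least $\max(1,\zeta m/4)$ units satisfy $|\tau_k-\tau_{k(i)}|\le\zeta/2$. For each of them, the correct decision is to have $b_k\ge y_i$ exactly when $\varepsilon_i=1$. A wrong decision costs at least $c\zeta/M$.

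Describe $F$ by the conditional probabilities $\Pr(Y=y_i\mid Y\le y_i)$. Flipping $\varepsilon_i$ changes only the $i$th one, which lies in $[c/M,2/3]$ and moves by at most $2\zeta/M$. The KL divergence over $T$ rounds is therefore at most $CT\zeta^2/M=Cc_1^2$.

For small $c_1$ and uniform $\varepsilon$, Pinsker's inequality shows that each of these decisions is wrong with probability at least $1/4$. Some instance thus has
$$R_T\ge cT\zeta\max(1,\zeta m)\ge c\big(\sqrt{MT}+mM\big).$$
If $M=\lfloor m/2\rfloor$, then $m\le3T^{1/3}$, so $mT^{1/3}\le\sqrt{3mT}$. Otherwise $m\ge T^{1/3}$, so $\sqrt{mT}\le mT^{1/3}$. The claim follows in both cases. ∎

### C.3 The threshold: Theorem 3

Let $y=\delta/20$ and $n=K_0-m\ge m$. The profile $\beta^{(1)}$ has $n$ bids at $y$, and $\beta^{(0)}$ has $K_0$ bids at $1$. All other opposing bids are zero.

By Lemma 1, rounding the bidder's bids down to $\{0,y\}$ does not decrease its utility. With $q$ bids at $y$, the utility $U_\pi$ is, up to a term independent of $q$,
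$$\sum_{k\le q}\big[\pi X_k-(1-\pi)Y_k\big],$$
where
$$X_k=\nu(n+k-1)\,r_k,\qquad r_k=(1-y)\sum_{i=0}^{n-1}e^{-i/\sigma}-(k-1)y,\qquad Y_k=(k-1)y\,\nu(K_0+k-1).$$
Here $m/4\le r_k\le3m$, and $\nu$ is of order $1/m$ within distance $m$ of $K_0$. Hence $c\le X_k\le C$ and $0\le Y_k\le C$, with $Y_k\ge c$ for $k\ge m/2$.

Let $k_0=\lceil m/(1+\delta/4)\rceil+1$. Since $m\ge20/\delta$, we have $m-k_0\ge\delta m/10$. For $k_0\le k<m$,
$$\ln\frac{Y_{k+1}/X_{k+1}}{Y_k/X_k}=\ln\frac k{k-1}-\frac2\sigma+\ln\frac{r_k}{r_{k+1}}\le\frac{(1+\delta/4)-(1+\delta/2)+\delta/5}m<0.$$
For $0<\pi<1$, optimality of $q\in[k_0,m-1]$ would require
$$\frac{Y_q}{X_q}\le\frac\pi{1-\pi}\le\frac{Y_{q+1}}{X_{q+1}}.$$
So no such $q$ is ever optimal.

The choice $q=m$ is optimal for $\pi$ near $1$ and is not optimal for $\pi$ near $0$. At the least $\pi$ for which it is optimal, continuity gives a second maximizer $q_0$, and necessarily $q_0<k_0$. At this point,
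$$\frac\pi{1-\pi}=\frac{\sum_{k>q_0}Y_k}{\sum_{k>q_0}X_k}\in[c,C].$$
The derivatives in $\pi$ of the two maximizers differ by $\sum_{k>q_0}(X_k+Y_k)\ge cm$. Lemma 6 gives $R_T\ge cm\sqrt T$. ∎
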